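# Sharp Limits of Snapshot Certification for Space-Time Parabolic Optimal Control Problems with Geometrical Parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many snapshots are needed before the space-time residual estimator of Strazzullo, Ballarin and Rozza can certify a parabolic optimal control problem. We consider one scalar parameter, a fixed penalization, $K$ time steps and mesh size $h\le\Delta t$. For initial data of any smoothness $s>0$, $O(\log(1/\tau))$ snapshots approximate the solutions to accuracy $\tau$, independently of $K$. If the mass matrix does not depend on the parameter, they also certify this accuracy. This fails for the piecewise affine stretch of the Graetz benchmark. For each $0<s<1/2$ we construct data for which at least $c\log K$ snapshots are needed to bring the estimator below a fixed threshold on the whole parameter interval, whatever the snapshots and the online solver. With a fixed number of snapshots, the worst-case estimator of accurate approximations is at least of order $K^{1/4-s/2}$. The logarithm, the exponent and the threshold $s=1/2$ are sharp. Adding a single explicit function removes the dependence on $K$ for the minimal residual solver. Finally, for a nonlocal affine mass operator and $L^2$ initial data, the Kolmogorov widths of the undiscretized problem obey no decay rate at all.

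## 1. Introduction

Space-time reduced basis (RB) methods treat a whole trajectory as one snapshot and certify the error by the residual in the dual of $L^2(0,T;Y)$ [16, 17]. Strazzullo, Ballarin and Rozza [15] used this idea to extend the steady method of [11] to parabolic optimal control problems. For coinciding control and observation domains, they proved an explicit inf-sup bound that does not depend on the discretization. They treat geometrical parameters by tracing the problem back to a reference domain. Their estimator is therefore reliable on every grid. We ask whether it can also be made small with a number of snapshots that does not depend on the grid.

The known results suggest that it can. Affine problems have holomorphic solution maps and rapidly decaying Kolmogorov widths [2, 12], also in optimal control [7]. In a fixed Hilbert norm, the best $N$ snapshots are within a factor $N+1$ of the best $N$-dimensional space [1]. The recent space-time method of [5] has a residual norm that is uniformly equivalent to the error in $W(0,T)$, but it uses a parameter-independent mass form. Parametric regularity under domain deformations is studied in [3].

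A piecewise affine map, however, puts a discontinuous, parameter-dependent Jacobian in front of the time derivative. Such a coefficient calls for modified function spaces, see [8]. We show that it also changes the cost of certification. To our knowledge, the following results are new. All of them concern one scalar parameter and a fixed penalization.

- For the stretched Graetz channel of [15], with suitable data of smoothness $0<s<1/2$, certification by snapshots to a small fixed tolerance requires exactly of order $\log K$ of them (Theorem 3 and Corollary 1). The lower bound covers every selection strategy and every choice of coefficients in the aggregated space.
- The loss occurs only in the certificate. The best approximation error decays exponentially, uniformly in $K$. So does the minimal estimator if $s>1/2$, or if the mass form is fixed (Theorem 1).
- In the same channel, one additional function restores uniform exponential decay of the minimal estimator for every $s>0$ (Theorem 2). So there is no analogue, for certificates, of the comparison in [1].
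- Parameter-dependent mass forms are a standard RB hypothesis [4]. With a nonlocal one and $L^2$ initial data, affinity and coercivity imply no rate for the widths themselves (Theorem 4).

Section 2 states the problem, and Section 3 analyzes its discretization. Section 4 contains the upper bounds and Section 5 the lower bounds. Conclusions follow in Section 6.

## 2. Problem Formulation

### 2.1. Time dependent problem

Let $\Omega$ be a bounded Lipschitz polytope, $H=L^2(\Omega)$ and $Y=H^1_{\Gamma_D}(\Omega)$, with norms $|\cdot|$ and $\|\cdot\|$. Fix $T>0$, $0<\alpha\le1$ and $\mathcal P=[1,3]$. For $\mu\in\mathcal P$ we minimize
$$\frac12\int_0^T\big(M(\mu)(y-y_d),y-y_d\big)\,dt+\frac\alpha2\int_0^T\big(M(\mu)u,u\big)\,dt$$
subject to $y(0)=y_0$ and
$$(S(\mu)\partial_ty,\phi)+a(y,\phi;\mu)=(M(\mu)u+S(\mu)f,\phi)\qquad\forall\phi\in Y.$$
The data $y_0\in H$ and $f,y_d\in L^2(0,T;H)$ do not depend on $\mu$. We assume:

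- (a) $S(\mu)$ and $M(\mu)$ are bounded symmetric operators on $H$, with $S$ uniformly positive definite and $M\ge0$;
- (b) $a$ is bounded on $Y$ and coercive with a constant $\gamma_a(\mu)\ge c>0$;
- (c) $S$, $M$ and $a$ are finite sums of fixed bounded terms with real-analytic coefficients in $\mu$.

For $0<s\le1$ we write $y_0\in H_s$ if
$$\mathcal K(r,y_0):=\inf_{w\in Y}\big(|y_0-w|+r\|w\|\big)\le Cr^s\qquad(0<r\le1).$$
This is the real interpolation scale between $H$ and $Y$.

### 2.2. Geometrical parametrization

We call **(G)** the second benchmark of [15], traced back to the reference domain, with a fixed Péclet number $1/\epsilon$ and homogeneous boundary data. After a translation, $\Omega=(-1,1)\times(0,1)$, and $\Gamma_D$ is the boundary without the side $x_1=1$. The right half is stretched by the factor $\mu$. Let $\chi$ be the indicator of this half and $\omega=(0,1)\times\big((0,\frac15)\cup(\frac45,1)\big)$. Then
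$$S(\mu)=1+(\mu-1)\chi,\qquad M(\mu)=\mu\mathbf 1_\omega,$$
$$a(v,w;\mu)=\int_\Omega\epsilon S(\mu)^{-1}\partial_1v\,\partial_1w+\epsilon S(\mu)\,\partial_2v\,\partial_2w+x_2(1-x_2)\,\partial_1v\,w .$$
Assumptions (a)–(c) hold. We will use the trace inequality
$$\sup_{x_1}\|v(x_1,\cdot)\|_{L^2(0,1)}\le C\|v\|.\tag{1}$$

## 3. Space-Time Discretization: the High Fidelity Problem

Let $\Delta t=T/K$, and let $Y_h\subset Y$ be the $\mathbb P^1$ space on a shape-regular mesh with $h\le\Delta t\le1$. In (G) the mesh resolves the interface $x_1=0$. For $r\ge h/2$, Scott–Zhang interpolation [14] allows us to take $w\in Y_h$ in the definition of $\mathcal K$, at the cost of a constant.

Constants may depend on $T$, $\alpha$, $s$, the forms, the data and the shape regularity. They never depend on $K$, $h$, $\mu$, or on the number and location of the snapshots.

Set $\mathcal Q=Y_h^K$ and $\mathcal H=H^K$, with
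$$\|v\|_{\mathcal Q}^2=\Delta t\sum_j\|v_j\|^2,\qquad\|v\|_{\mathcal H}^2=\Delta t\sum_j|v_j|^2 .$$
Elements of $\mathcal H$ act on $\mathcal Q$ through the scalar product of $\mathcal H$. The DG(0) optimality system of [15] reads, for $1\le j\le K$ and $\phi\in Y_h$,
$$\begin{aligned}(S\dot y_j,\phi)+a(y_j,\phi)&=(\alpha^{-1}Mp_j+Sf_j,\phi),\\ (S\mathring p_j,\phi)+a(\phi,p_j)&=(M(y_{d,j}-y_j),\phi).\end{aligned}\tag{2}$$
Here $\dot y_j=(y_j-y_{j-1})/\Delta t$, $\mathring p_j=(p_j-p_{j+1})/\Delta t$ and $p_{K+1}=0$. The datum $y_0$ enters weakly, and $f_j$, $y_{d,j}$ are time averages.

For $(v,w)\in\mathcal Q^2$, let $\mathcal R$ be the residual of (2), with $v_0=y_0$ and $w_{K+1}=0$. The estimator of [15] is
$$\Delta(v,w;\mu)=\frac{\|\mathcal R\|_{(\mathcal Q\times\mathcal Q)^*}}{\alpha\gamma_a(\mu)}.$$
Testing the error equations with $(\alpha(y-v),p-w)$, as in [15, Lemma 1], and keeping the final time term gives
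$$\|y-v\|_{\mathcal Q}+\|p-w\|_{\mathcal Q}+|y_K-v_K|\le C\Delta(v,w;\mu).\tag{3}$$

We now replace $\mu$ by a complex number $z$ and extend all forms bilinearly. The next proof uses generating functions and the classical half-derivative coercivity of parabolic operators [6].

**Lemma 1 (Uniform holomorphy).** *Let $y_0\in H_s$. There is an open ellipse $U\subset\{\operatorname{Re}z>1/2\}$ with foci $1$ and $3$, independent of the discretization, on which (2) has a unique solution. This solution is holomorphic in $z$, and*
$$\|y\|_{\mathcal Q}+\|p\|_{\mathcal Q}+|y_K|+\|\mathring p\|_{\mathcal H}+\|S(z)\dot y\|_{\mathcal Q^*}\le C.\tag{4}$$

*Proof.* For $\operatorname{Re}\delta\ge0$ put
$$r=(1+|\delta|)^{-1/2},\qquad b_\delta(v,\phi)=\delta(S(z)v,\phi)+a(v,\phi;z).$$
For $z\in\mathcal P$ we have $\operatorname{Re}b_\delta(v,\bar v)\ge c\|v\|^2$ and $|\delta||v|^2\le C(|b_\delta(v,\bar v)|+\|v\|^2)$. Hence
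$$|b_\delta(v,\bar v)|\ge cr^{-2}(|v|+r\|v\|)^2.\tag{5}$$
By (c), this persists on an ellipse that does not depend on $\delta$. It also holds for the transposed form.

Consider first the state equation with a given right-hand side, extended by zero for $j>K$. Set $\hat v=\Delta t\sum_{j\ge1}\zeta^{j-1}v_j$ and $\delta=(1-\zeta)/\Delta t$ for $|\zeta|\le1$. Then $\operatorname{Re}\delta\ge0$, and $\dot y$ is transformed into $\delta\hat y-y_0$. For $\zeta=e^{i\xi\Delta t}$ with $|\xi|\le\pi/\Delta t$, we have $r^{-2}\simeq1+|\xi|$ and $3r^2\ge\Delta t\ge h$. Parseval's identity reads $\Delta t\sum\|v_j\|^2=\frac1{2\pi}\int\|\hat v\|^2d\xi$.

By (5), the solution operator $G(z):\mathcal H\to\mathcal Q$ with zero initial value is uniformly bounded. So are the difference quotients of its output in $\mathcal H$. The same holds for the backward operator $G'(z)$.

Let $y^0$ be the solution with initial value $y_0$ and zero right-hand side. For each $\xi$ choose $w\in Y_h$ with $|y_0-w|+r\|w\|\le Cr^s$. The function $e=(1+\delta)\hat y^0-w$ satisfies
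$$b_\delta(e,\phi)=(1+\delta)(S(y_0-w),\phi)+(Sw,\phi)-a(w,\phi).$$
Thus (5) gives $|e|+r\|e\|\le Cr^s$. With $g=\delta\hat y^0-y_0$ we obtain
$$|g|\le Cr^s,\qquad\|\hat y^0\|+\|Sg\|_{Y_h^*}\le Cr^{1+s}.\tag{6}$$
Consequently $\|y^0\|_{\mathcal Q}\le C$. The transform of the indicator of $\{1,\dots,K\}$ is $O(r^2)$, so also
$$|y^0_K-y_0|=\Big|\Delta t\sum_{j\le K}\dot y^0_j\Big|\le C\int r^{2+s}d\xi\le C.$$

System (2) is equivalent to $p=G'M(y_d-y)$ together with
$$(I+\alpha^{-1}GMG'M)\,y=y^0+GSf+\alpha^{-1}GMG'My_d.$$
For real $z$, the operator on the left has a uniformly bounded inverse on $\mathcal H$. Indeed, if it maps $x$ to $x'$, then $x-x'$ is the state for the data $y_0=f=0$, $y_d=-x'$, and (3) applies with $v=w=0$. By Cauchy's estimates this operator is uniformly Lipschitz in $z$, so its inverse stays bounded on a thinner ellipse. There,
$$y=y^0+y^1,\qquad\|y^1\|_{\mathcal Q}+\|\dot y^1\|_{\mathcal H}\le C,\tag{7}$$
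where $y^1$ has zero initial value. Estimate (4) follows, its last term from (2). ∎

**Lemma 2 (One-sided time derivative).** *In (G), let $y_0\in H_s$ and $z\in U$. Then $\|\chi\dot y\|_{\mathcal Q^*}\le CK^{1/4-s/2}$ if $s<1/2$, and $\|\chi\dot y\|_{\mathcal Q^*}\le C$ if $s>1/2$.*

*Proof.* Let $\phi\in Y_h$. Taking $w=\min(x_1/r,1)\chi\phi$ and using (1), we get $\mathcal K(r,\chi\phi)\le Cr^{1/2}\|\phi\|$. Since $z(\chi g,\phi)=(Sg,\chi\phi)$, (6) gives $\|\chi g\|_{Y_h^*}\le Cr^{s+1/2}$. Now integrate $r^{2s+1}\simeq(1+|\xi|)^{-s-1/2}$ over $|\xi|\le\pi/\Delta t$ and use (7). ∎

## 4. RB Approximation and Certification

### 4.1. Aggregated snapshot spaces

For distinct $\nu_1,\dots,\nu_N\in\mathcal P$, define
$$\mathcal Q_N=\operatorname{span}\{y(\nu_i),p(\nu_i):1\le i\le N\},\qquad\Pi(z)=\prod_{i=1}^N(z-\nu_i),$$
$$\Delta_N^{\min}(\mu)=\min_{(v,w)\in\mathcal Q_N^2}\Delta(v,w;\mu).$$
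The minimum is attained by the minimal residual solver. It bounds from below the estimator of every other solver, including the Galerkin projection of [15].

In this section the $\nu_i$ are the Chebyshev nodes of $\mathcal P$, and $I_N$ is Lagrange interpolation at these nodes. For a holomorphic $F$ on $U$ with values in a Banach space, Hermite's contour formula gives
$$\|F(\mu)-I_NF(\mu)\|+|\Pi(\mu)|\,\|F[\nu_1,\dots,\nu_N]\|\le Ce^{-cN}\sup_U\|F\|,\tag{8}$$
where the brackets denote a divided difference.

**Theorem 1.** *Assume (a)–(c) and $y_0\in H_s$. For $\mu\in\mathcal P$ let $(v,w)=(I_Ny(\mu),I_Np(\mu))$.*

1. *We have $\|y-v\|_{\mathcal Q}+\|p-w\|_{\mathcal Q}+|y_K-v_K|\le Ce^{-cN}$.*
2. *If $S$ does not depend on $\mu$, or if we are in (G) with $s>1/2$, then $\Delta(v,w;\mu)\le Ce^{-cN}$.*
3. *In (G) with $s<1/2$, we have $\Delta(v,w;\mu)\le CK^{1/4-s/2}e^{-cN}$.*

*Proof.* The first claim follows from (4) and (8). These also bound by $Ce^{-cN}$ every term of the residual except $S(\mu)(\dot y-I_N\dot y)$. If $S$ is constant, we apply (8) to $S\dot y$. In (G), Lagrange's formula gives
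$$S(\mu)(\dot y-I_N\dot y)(\mu)=\big(S\dot y-I_N(S\dot y)\big)(\mu)-\Pi(\mu)\,\chi\,\dot y[\nu_1,\dots,\nu_N].\tag{9}$$
We conclude by (4), (8) and Lemma 2. ∎

### 4.2. One additional function

The last term of (9) has a fixed direction, so a single function can cancel it.

**Theorem 2.** *In (G), let $y_0\in H_s$ for some $s>0$, and let $N\ge2$. There is $\Xi\in\mathcal Q$, computed explicitly from the $N$ state snapshots, such that*
$$\Delta\big(I_Ny(\mu)-\mu^{-1}\Pi(\mu)\Xi,\ I_Np(\mu);\ \mu\big)\le Ce^{-cN}\qquad\forall\mu\in\mathcal P.$$

*Proof.* Let $D$ be the backward difference matrix with zero initial value. Let $u_n$ be orthonormal eigenvectors of $D^TD$, with eigenvalues $\sigma_n^2\le4/\Delta t^2$, and put $r_n=(1+\sigma_n)^{-1/2}$. For $v=\sum u_nv^n\in\mathcal H$, define $[v]^2=\sum r_n^{-2}|v^n|^2$.

We claim that $[y(z)-y(2)]\le C$ on $U$. For the part $y^1$ this follows from (7). Extend $d=y^0(z)-y^0(2)$ by zero to $j\le0$. Since $\delta\hat d=g(z)-g(2)$, (6) gives $|\hat d|\le Cr^{2+s}$. Therefore $\int(1+|\delta|)|\hat d|^2d\xi\le C$.

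The map $d\mapsto(d_j-d_{-j})_{j=1}^K$ is bounded on $\ell^2(\mathbb Z)$. It is also bounded when first differences, respectively $D$, are included in the norms. Hilbert space interpolation at exponent $1/2$ proves the claim.

Put $x=y[\nu_1,\dots,\nu_N]$. As $N\ge2$, we have $Dx=\dot y[\nu_1,\dots,\nu_N]$, and (8) gives $|\Pi(\mu)|\,[x]\le Ce^{-cN}$.

Next, for $r=r_n$, divide $(0,1)^2$ into congruent squares $q$ of side between $r/2$ and $r$. Let $\beta_q\in C_c^\infty(q)$ be rescaled copies of a fixed bump, each with integral one. For $\phi\in H$ set
$$\tilde R_r\phi=\sum_q\beta_q\int_q\phi .$$
Then $|\tilde R_r\phi|+r\|\tilde R_r\phi\|\le C|\phi|$. The function $\chi\phi-\tilde R_r\phi$ has zero mean on each square, so its $Y^*$ norm is at most $Cr|\phi|$ by Poincaré's inequality.

Let $R_r\phi$ be the Scott–Zhang interpolant of $\tilde R_r\phi$ in $H_0^1((0,1)^2)$, extended by zero. The interpolation error in $H$ is at most $Chr^{-1}|\phi|\le Cr|\phi|$. Thus
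$$\|R_r\phi\|\le Cr^{-1}|\phi|,\qquad\|\chi\phi-R_r\phi\|_{Y_h^*}\le Cr|\phi|.$$

Define $\Xi=\sum_nu_nR_{r_n}x^n$. Since the vectors $Du_n$ are orthogonal with norms $\sigma_n$,
$$\|\Xi\|_{\mathcal Q}+\|D(\chi x-\Xi)\|_{\mathcal Q^*}\le C[x].$$
Moreover $S(\mu)\Xi=\mu\Xi$. The correction therefore replaces the last term of (9) by $-\Pi(\mu)D(\chi x-\Xi)$. It changes the other terms of the residual by $O(|\Pi(\mu)|\,\|\Xi\|_{\mathcal Q})$. Both quantities are $O(e^{-cN})$. ∎

## 5. Lower Bounds

### 5.1. Geometrical parametrization

We work in (G), now with arbitrary distinct nodes $\nu_i$. Fix $0<s<1/2$ and put
$$\theta=s+\tfrac12,\qquad\kappa=\tfrac{1-\theta}2=\tfrac14-\tfrac s2,\qquad\sigma=\tfrac{1+\theta}4 .$$
Let $\eta=\eta_1(x_1)\eta_2(x_2)$, where $\eta_1\in C_c^\infty(-1,1)$ equals $1$ on $[-\frac12,\frac12]$, and $\eta_2\in C_c^\infty(0,\frac15)$ satisfies $\int\eta_2^2=1$. Our data are
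$$y_0=\chi\,\eta\,\varrho(x_1),\qquad\varrho(x)=\frac{3x^{\theta-1}}{5-4\cos(\log x)},\qquad y_d=(T-t)^{-\sigma}y_0.\tag{10}$$
The choice $w=\min(x_1/r,1)y_0$ shows that $y_0\in H_s$. Since $\sigma<1/2$, we have $y_d\in L^2(0,T;H)$. The identity $\varrho(x)=\sum_{n\in\mathbb Z}2^{-|n|}x^{\theta-1+in}$ gives the Laplace transform
$$\Phi(k)=\int_0^\infty\varrho(x)e^{-kx}dx=\sum_{n\in\mathbb Z}2^{-|n|}\Gamma(\theta+in)\,k^{-\theta-in}\qquad(\operatorname{Re}k>0).$$

The idea of the proof is that each snapshot carries a singular heat flux across the interface. At any other parameter, this flux appears in the residual. The oscillation of $\varrho$ prevents the fluxes of different snapshots from cancelling, as Lemma 3 shows.

To allow for clustered nodes, we view a coefficient vector as a functional $\Lambda F=\sum c_iF(\nu_i)$, with norm
$$\|\Lambda\|=\sup\{|\Lambda F|:\ F\text{ holomorphic},\ \sup\nolimits_U|F|\le1\}.$$
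The bound $\|\Lambda F\|\le\|\Lambda\|\sup_U\|F\|$ also holds for vector-valued $F$.

**Lemma 3 (Independence).** *For $k_0>0$ and $\mu\in\mathcal P$, with maxima taken over $k_0\le k\le e^{2\pi}k_0$,*
$$\|\Lambda\|\le C^N\max k^\theta\big|\Lambda[z\Phi(kz)]\big|,\qquad|\Pi(\mu)|\,\|\Lambda\|\le C^N\max k^\theta\big|\Lambda[(z-\mu)\Phi(kz)]\big|.$$

*Proof.* Let $m(z)$ be $z$ or $z-\mu$, and let $A$ be the corresponding maximum. The function $k^\theta\Lambda[m\Phi(kz)]$ is $2\pi$-periodic in $\log k$. Its Fourier coefficients are $2^{-|n|}\Gamma(\theta+in)\Lambda[mz^{-\theta-in}]$. Stirling's formula gives $|\Gamma(\theta+in)|\ge ce^{-\pi|n|/2}$. Hence
$$|\Lambda[mz^{-\theta}\zeta^n]|\le C^NA\qquad(0\le n<N),\quad\text{where }\zeta=z^{-i}.$$

Since $\log3<2\pi$, the variable $\zeta$ is a conformal coordinate near $\mathcal P$. Let $\sup_U|F|\le1$, and interpolate $z^\theta F$ at the nodes by a polynomial in $\zeta$ of degree less than $N$. Cauchy's formula on a fixed contour bounds the divided differences by $C^N$. By Newton's formula, the moduli of the coefficients then sum to at most $C^N$. It follows that $|\Lambda[mF]|\le C^NA$.

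For $m=z$, we apply this to $F/z$. For $m=z-\mu$, we write
$$\Pi(\mu)F(z)-F(\mu)\Pi(z)=(z-\mu)F_1(z).$$
Here $\sup_U|F_1|\le C^N$ by the maximum principle, and $\Lambda\Pi=0$. ∎

For $k\ge1$ with $\lambda=\epsilon k^2\le1/\Delta t$, put $q=1-\lambda\Delta t$. From now on,
$$\hat v=\Delta t\sum_{j=1}^Kq^{j-1}v_j,\qquad\check v=\Delta t\sum_{j=1}^Kq^{K-j}v_j .$$
Both maps have norm $O(1/k)$ from $\mathcal Q$ to $Y$ and from $\mathcal H$ to $H$. Summation by parts turns $\dot v$ into $\lambda\hat v-y_0+q^Kv_K$, and $q^K\le e^{-\lambda T}$. Write $\operatorname{tr}v=\int_0^1v(0,x_2)\eta_2\,dx_2$. A subscript $h$ on a test function denotes its nodal interpolant.

**Lemma 4 (Interface asymptotics).** *For the data (10) and any $f\in L^2(0,T;H)$, uniformly in $z\in U$ and $\mu\in\mathcal P$,*
$$\lambda(S(\mu)\hat y(z),\eta_h)=\mu(y_0,\eta_h)+\tfrac12(z-\mu)\Phi(kz)+O(k^{-1}),\tag{11}$$
$$\lambda(S(\mu)\hat p(z),\eta_h)=(S(\mu)p_1(z),\eta_h)+O(k^{-1}),\tag{12}$$
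$$2\epsilon k\operatorname{tr}\check p(z)=\ell\,z\Phi(kz)+O(k^{-2}),\tag{13}$$
*where $\ell\ge ck^{2\sigma-2}$ does not depend on $z$.*

*Proof.* Let $\psi=\eta e^{kx_1}$ for $x_1<0$ and $\psi=\eta e^{-kzx_1}$ for $x_1>0$. Then $|\psi|+|\partial_2\psi|\le Ck^{-1/2}$, and the piecewise $H^2$ norm of $\psi$ is $O(k^{3/2})$. Since $h\le Ck^{-2}$,
$$|\psi-\psi_h|\le Ck^{-5/2},\qquad\|\psi-\psi_h\|\le Ck^{-1/2}.$$

Integrate the $\partial_1$-diffusion term of $b_\lambda(v,\psi)$ by parts on each half of $\Omega$. The bulk term cancels the mass term, up to exponentially small terms from $\eta_1$. Each half therefore contributes $\epsilon k\operatorname{tr}v+O(k^{-1/2}\|v\|)$. With $\psi^-_h=(1-\chi)(\eta_h-\psi_h)\in Y_h$, we get
$$\begin{aligned}b_\lambda(v,\psi_h)&=2\epsilon k\operatorname{tr}v+O(k^{-1/2}\|v\|),\\ b_\lambda(v,\psi_h^-)&=\lambda((1-\chi)v,\eta_h)-\epsilon k\operatorname{tr}v+O(\|v\|).\end{aligned}\tag{14}$$
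The first line also holds for $b_\lambda(\psi_h,v)$, after integrating the advection term by parts over $\Omega$. Moreover, $(y_0,\psi_h)=\Phi(kz)+O(k^{-5/2})$.

By (2) and (4), we have $\|\hat y\|\le C/k$ and
$$b_\lambda(\hat y,\phi)=z(y_0,\phi)+O(k^{-1}|\phi|)\qquad\forall\phi\in Y_h .$$
Taking $\phi=\psi_h$, $\psi_h^-$ and $\eta_h$ in turn gives, up to errors $O(k^{-1})$,
$$2\epsilon k\operatorname{tr}\hat y=z\Phi(kz),\qquad\lambda((1-\chi)\hat y,\eta_h)=\tfrac12z\Phi(kz),\qquad\lambda(S(z)\hat y,\eta_h)=z(y_0,\eta_h).$$
Since $S(\mu)=\frac\mu zS(z)+(1-\frac\mu z)(1-\chi)$, this proves (11).

Estimate (12) follows from (4) and the identity $\lambda\hat p=p_1-\Delta t\sum_jq^j\mathring p_j$.

For (13), write $\check y_d=\ell y_0$. The Cauchy–Schwarz inequality gives $\ell\le C/k$. Since $q^i\ge1/2$ whenever $i\lambda\Delta t\le1/2$, we also have
$$\ell\ge\tfrac12\int_0^{\min(T,1/(2\lambda))}t^{-\sigma}dt\ge ck^{2\sigma-2}.$$
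As $y_0$ vanishes outside $\omega$, the adjoint equation yields
$$b_\lambda(\phi,\check p)=\ell z(y_0,\phi)-(M\check y,\phi)+O(e^{-\lambda T}|\phi|).$$
The right-hand side is $O(k^{-1}|\phi|)$, so (5) gives $\|\check p\|\le Ck^{-2}$. By (1), $|(M\check y,\psi_h)|\le Ck^{-1}\|\check y\|\le Ck^{-2}$. Taking $\phi=\psi_h$ proves (13). ∎

**Theorem 3.** *Consider (G) with the data (10) and any $f\in L^2(0,T;H)$. For every choice of $N$ snapshots, every $\mu\in\mathcal P$ and every $(v,w)\in\mathcal Q_N^2$,*
$$|\Pi(\mu)|\,|v_K|\le C^NK^{-\kappa}\big(1+\Delta(v,w;\mu)\big).\tag{15}$$

*Proof.* Put $E=1+\Delta(v,w;\mu)$. By (3) and (4),
$$\|v\|_{\mathcal Q}+\|w\|_{\mathcal Q}+|v_K|\le CE.$$
Since $|\Pi(\mu)|\le2^N$, we may assume that $K\ge C_1^N$ for a large constant $C_1$; otherwise (15) is immediate. Write $v=\Lambda y+\Lambda'p$. The remainders in Lemma 4 are holomorphic in $z$, so we may apply $\Lambda$ and $\Lambda'$ to them.

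*Step 1: the adjoint coefficients.* Since $\Lambda'p=v-\Lambda y$, we have $\|\Lambda'\check p\|\le Ck^{-1}(E+\|\Lambda\|)$. Apply $\Lambda'$ to (13), and use $2\sigma-\theta=\kappa$. This gives
$$k^\theta\big|\Lambda'[z\Phi(kz)]\big|\le Ck^2(E+\|\Lambda\|)+Ck^{-\kappa}\|\Lambda'\|.$$
By Lemma 3,
$$\|\Lambda'\|\le C_0^N\big(k_0^2(E+\|\Lambda\|)+k_0^{-\kappa}\|\Lambda'\|\big).$$
Choose $k_0=(2C_0^N)^{1/\kappa}$, which is admissible if $C_1$ is large enough. Then
$$\|\Lambda'\|\le C^N(E+\|\Lambda\|).\tag{16}$$

*Step 2: the state coefficients.* Test the state residual with $(q^{j-1}\eta_h)_j$, whose $\mathcal Q$ norm is $O(1/k)$. We obtain
$$\lambda(S(\mu)\hat v,\eta_h)=\mu(y_0,\eta_h)+O(E/k).$$
Inserting (11), (12) and (16) yields
$$\Lambda[(z-\mu)\Phi(kz)]=c_0+O\big(C^Nk^{-1}(E+\|\Lambda\|)\big),$$
where $c_0$ does not depend on $k$. Now $\Phi(e^{2\pi}kz)=e^{-2\pi\theta}\Phi(kz)$. Subtracting the same relation at $e^{2\pi}k$ therefore shows that the estimate holds with $c_0$ omitted. Lemma 3 with $k_0=e^{-4\pi}(\epsilon\Delta t)^{-1/2}$ gives
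$$|\Pi(\mu)|\,\|\Lambda\|\le C_2^NK^{-\kappa}(E+\|\Lambda\|).\tag{17}$$

*Step 3: the final value.* If $|\Pi(\mu)|<2C_2^NK^{-\kappa}$, then (15) follows from $|v_K|\le CE$. Otherwise, (17) and (16) give
$$|\Pi(\mu)|\,\|\Lambda\|\le2C_2^NK^{-\kappa}E,\qquad\|\Lambda\|\le E,\qquad\|\Lambda'\|\le C^NE.$$
By (4), we have $|y_K(z)|\le C$ and $|p_K(z)|=\Delta t\,|\mathring p_K(z)|\le C\Delta t^{1/2}$ on $U$. Hence
$$|v_K|\le C\|\Lambda\|+CK^{-1/2}\|\Lambda'\|,$$
and (15) follows because $\kappa<1/2$. ∎

Let $N^*(K,\tau)$ be the least $N$ for which some choice of snapshots gives $\Delta_N^{\min}\le\tau$ on all of $\mathcal P$.

**Corollary 1.** *In (G) with the data (10), there are a bounded forcing $f$ and constants $\tau_0,K_0>0$ such that the following statements hold for $K\ge K_0$.*

1. *For any $N$ snapshots, the set $\{\mu\in\mathcal P:\Delta_N^{\min}(\mu)\le\tau_0\}$ has measure at most $CK^{-\kappa/N}$.*
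2. *For $0<\tau\le\tau_0$, we have $c\log K\le N^*(K,\tau)\le C\log(K/\tau)$.*
3. *For any $N$ snapshots there is $\mu\in\mathcal P$ at which every $(v,w)\in\mathcal Q_N^2$ with $|v_K-y_K(\mu)|\le1/2$ satisfies $\Delta(v,w;\mu)\ge C^{-N}K^\kappa-1$.*

*Proof.* We first choose $f$ so that $|y_K(\mu)|\ge1$ on $\mathcal P$. Take $f=t_0^{-3/2}\mathbf 1_{(T-t_0,T)}\eta$ with $\Delta t\le t_0<T$, and let $y^f=GSf$. In the next two paragraphs, constants do not depend on $t_0$.

The energy estimate gives $\max_j|y_j^f|+\|y^f\|_{\mathcal Q}\le Ct_0^{-1/2}$. Also, $y^f$ vanishes outside a time interval of length $2t_0$. Thus $\|y^f\|_{\mathcal H}\le C$. The pair $(y-y^f,p)$ solves (2) with zero forcing and desired state $y_d-y^f$. Lemma 1 depends on the desired state only through its norm, so $|y_K-y_K^f|\le C$.

Summing the equation for $y^f$ with $\phi=\eta_h$ gives, for small $h$,
$$(Sy_K^f,\eta_h)\ge ct_0^{-1/2}-Ct_0^{1/2}\|y^f\|_{\mathcal Q}\ge ct_0^{-1/2}-C.$$
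We fix $t_0$ small enough that $|y_K|\ge1$.

By (3), $\Delta\le\tau_0$ now implies $|v_K|\ge1/2$ if $\tau_0$ is small. Then (15) gives $|\Pi(\mu)|\le C^NK^{-\kappa}$. Pólya's theorem [13] states that a monic polynomial of degree $N$ has modulus at most $\delta^N$ only on a subset of $\mathbb R$ of measure at most $4\delta$. This proves the first claim and the lower bound in the second. The upper bound is Theorem 1.

The third claim follows from (15) and Chebyshev's inequality $\max_{\mathcal P}|\Pi|\ge2^{1-N}$. ∎

**Remark 1 (Sharpness).** For each sufficiently large fixed $N$, the interpolants of Theorem 1 satisfy the accuracy condition in the third claim. Their estimator is at most $CK^\kappa$, so the exponent $\kappa=1/4-s/2$ is exact. Theorem 1 also shows that no such example exists for $s>1/2$.

**Remark 2 (Steady and uncontrolled cases).** In the steady case the optimality system is bounded on $Y\times Y$. The estimator is then equivalent to the error, and no loss occurs. The loss does occur without control. For $M=0$ we have $p=0$, and the proofs above apply with $\Lambda'=0$ and without Step 1.

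### 5.2. General mass operators

We finally show that, under (a)–(c) alone, some regularity of $y_0$ is needed even for approximation. The construction borrows the lacunary spectrum and the triangular truncation of the counterexamples in [9, 10].

Let $\Omega=(0,\pi)$, $Y=H_0^1(\Omega)$, $a(v,w)=\int v'w'$, $M=I$ and $f=y_d=0$. For $j\ge1$ put $e_j=\sqrt{2/\pi}\sin(j!\,x)$ and $\lambda_j=(j!)^2$. Let $t_n$ be the Fourier coefficients of the indicator of the arc $|\vartheta|<\pi/2$. Define
$$Pe_j=\sum_{i\ge1}t_{i-j}e_i,$$
and let $P=0$ on the orthogonal complement of the $e_j$. Then $0\le P\le I$, so $S(\mu)=I+(\mu-1)P$ satisfies (a) and (c).

Let $d_N(y_0)$ be the Kolmogorov $N$-width in $L^2(0,T;Y)$ of the set of undiscretized optimal states $\{y(\mu):\mu\in\mathcal P\}$.

**Theorem 4.** *For this problem, $\sup_{|y_0|\le1}d_N(y_0)\ge1/3$ for every $N$. For every positive sequence $\varepsilon_N\to0$, a residual set of data $y_0\in H$ satisfies $\limsup_Nd_N(y_0)/\varepsilon_N=\infty$.*

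*Proof.* The energy identity bounds $|y(T)|$ and the $L^2(0,T;Y)$ norms of $y$ and $p$ by $C|y_0|$. By the Cauchy–Schwarz inequality, the functionals
$$X_j(y)=\lambda_j\int_0^Te^{-\lambda_jt}(y(t),e_j)\,dt$$
define a contraction from $L^2(0,T;Y)$ to $\ell^2$.

Let $\mathbf S$ be the convolution on $\ell^2(\mathbb Z)$ with symbol $1+(\mu-1)\mathbf 1_{|\vartheta|<\pi/2}$. On the unit disk put $\Theta(\zeta)=\frac12+\frac2\pi\arctan\zeta$. Its real part lies in $(0,1)$ and has boundary values $\mathbf 1_{|\vartheta|<\pi/2}$. On the arc,
$$\operatorname{Im}\Theta=\tfrac1\pi\log\tan(\pi/4+\vartheta/2).$$
Hence $\mathbf S=\mathbf L\mathbf L^T$, where $\mathbf L$ is the real convolution with symbol $\mu^{\Theta/2}$. Both $\mathbf L$ and its inverse are bounded and lower triangular, and the diagonal entry of $\mathbf L$ is $l_0=\mu^{1/4}$.

Fix a real unit vector $b\in\ell^2(\mathbb Z)$ and take $y_0=\sum_{i>-J}b_ie_{J+i}$. We claim that, for fixed $n$ and $\mu$,
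$$\lim_{J\to\infty}X_{J+n}(y(\mu))=\frac{l_0}{1+l_0^2}(\mathbf L^Tb)_n.\tag{18}$$
Put $\lambda=\lambda_{J+n}$ and $x=\lambda\int_0^Te^{-\lambda t}y\,dt$. The state equation gives
$$(Sx,\phi)+\lambda^{-1}a(x,\phi)=(Sy_0,\phi)+O(\lambda^{-1/2}|\phi|).$$
In particular, $|x|^2+\lambda^{-1}a(x,x)\le C$.

Extend the sequence $((x,e_{J+i}))_i$ by zero to $i\le-J$, and let $\mathbf x$ be any weak limit in $\ell^2(\mathbb Z)$ as $J\to\infty$. Since $\lambda_{j+1}/\lambda_j\to\infty$, we get $\mathbf x_i=0$ for $i>n$, and
$$(\mathbf S\mathbf x)_i+\delta_{in}\mathbf x_n=(\mathbf Sb)_i\qquad(i\le n).$$
Apply $\mathbf L^{-1}$ and read off row $n$, which involves only the rows $i\le n$. This gives $(l_0+l_0^{-1})\mathbf x_n=(\mathbf L^Tb)_n$ and proves (18).

Choose $b$ with an even, nonnegative Fourier series $\hat b$ supported in the arc, such that $\operatorname{Im}\Theta$ is uniformly distributed on $[-4\pi N,4\pi N]$ under $|\hat b|^2d\vartheta/2\pi$. The limit sequence in (18) then has the Fourier series
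$$\frac{\mu^{3/4}}{1+\mu^{1/2}}\,\exp\!\Big(-\frac i2\log\mu\,\operatorname{Im}\Theta\Big)\,\hat b .$$
For $\mu=e^{m/(2N)}$ with $0\le m<2N$, these are $2N$ orthogonal vectors of norm at least $1/2$. Their $N$-width is at least $1/\sqrt8>1/3$. Restricting to a large finite range of $n$, and then taking $J$ large, proves the first claim.

The second claim is a standard category argument. The sets $\{y_0:d_N(y_0)\le m\varepsilon_N\ \forall N\}$ are closed. If one of them contained a ball, linearity would give $d_{2N}(y_0)\le C\varepsilon_N|y_0|$ for all $y_0$, contradicting the first claim. Baire's theorem concludes the proof. ∎

## 6. Conclusions

The estimator of [15] is reliable uniformly in the grid. Under a piecewise affine stretch and for rough initial data, however, the number of snapshots it needs can grow exactly like $\log K$, although the approximation itself does not deteriorate. No change of greedy strategy or online solver within the aggregated snapshot space avoids this. One function outside that space does, and it needs no further high fidelity solve.

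Our lower bound concerns the value of the certificate, rather than a stopping criterion normalized by its first value. It does not cover spatial POD-Greedy bases. The upper bounds on the estimator hold for interpolation and for the minimal residual solver, and we do not claim them for the Galerkin projection. The mass operator of Theorem 4 is nonlocal, so that theorem makes no statement about Jacobians. It remains to determine the sharp number of snapshots and of additional functions for several geometrical parameters.
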